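# A Short Proof of the Approximation Scheme for Euclidean k-Medians in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The planar $k$-median problem asks for $k$ points of the Euclidean plane that minimize the total distance from $n$ given points to their nearest chosen point. Arora, Raghavan and Rao proved that, for every $c>0$, a solution within a factor $1+1/c$ of optimal can be found with high probability in time $n^{O(c+1)}$. We give a short, self-contained proof of this theorem, with a deterministic algorithm and real arithmetic counted at unit cost. The algorithm keeps a list of sets of medians for each axis-parallel rectangle. A single exchange argument shows that the last list contains a near-optimal solution. The proof needs no rounding of the input, no shifted quadtree, no paths bent through portals, and no consistency conditions between subproblems. It also covers uncapacitated facility location in the plane.

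## 1 Introduction

An instance of the $k$-median problem consists of a set $S$ of $n$ points, called *clients*, and a positive integer $k$. One chooses $k$ medians, and each client pays its distance to the nearest one. The aim is to minimize the total payment. Arora, Raghavan and Rao [2] gave the first polynomial-time approximation scheme for this problem in the Euclidean plane.

This paper reproves their theorem with the same guarantee, the same time bound $n^{O(c+1)}$, and no extra medians. The medians may lie anywhere in the plane. The main change is that our dynamic program stores actual sets of medians and evaluates them with true distances. Everything it stores is therefore feasible, and we only have to show that it never discards too much.

**Related prior work:** The closest proof to ours, and the simplest earlier one we know, is the original [2]. Kolliopoulos and Rao [9] obtained near-linear time for fixed accuracy by using an adaptive dissection. Har-Peled and Mazumdar [7] improved the time further with coresets. Cohen-Addad, Feldmann and Saulpic [3] treated doubling metrics. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [4] recently achieved ratio $1+\varepsilon$ in the plane in time $2^{\tilde O(1/\varepsilon)}n\,\mathrm{polylog}\,n$. These last two schemes retain the random decomposition and the portal dynamic program, and add an analysis of points that are "badly cut" relative to a constant-factor solution.

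Local search also gives an approximation scheme, as shown by Cohen-Addad, Klein and Mathieu [5] and by Friggstad, Rezapour and Salavatipour [6]. That algorithm is very simple. However, their analyses need swaps of size superlinear in $1/\varepsilon$, so they do not give the time bound of [2].

### 1.1 Statement of problems and results

Let $d$ be Euclidean distance in the plane. Put $d(x,F)=\min_{y\in F}d(x,y)$, where a minimum over the empty set is $\infty$.

**$k$-median problem:** Find a set $F\subset\mathbb R^2$ of at most $k$ points that minimizes
$$\mathrm{cost}(F)=\sum_{x\in S}d(x,F).$$
Adding medians never raises the cost, so one may equally ask for exactly $k$.

**Facility location problem:** Given an opening cost $f_y\ge 0$ for each $y\in S$, find $F\subseteq S$ that minimizes $\mathrm{cost}(F)+\sum_{y\in F}f_y$.

**Theorem 1** *There is a deterministic algorithm that, given a $k$-median instance in the Euclidean plane and a real $c>0$, finds a solution of cost at most $1+1/c$ times the optimum in time $n^{O(c+1)}$. The same holds if the medians must be chosen from $S$.*

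**Theorem 2** *There is a deterministic algorithm that, given a facility location instance in the Euclidean plane and a real $c>0$, finds a solution of cost at most $1+1/c$ times the optimum in time $n^{O(c+1)}$.*

Arithmetic operations, comparisons and square roots take unit time. We assume $n\ge2$ and $k\le n$, since the other cases are trivial. Theorems 1 and 2 of [2] give these bounds with success probability $1-o(1)$. Those algorithms can be derandomized by trying all shifts, so our contribution is the proof rather than the statements.

### 1.2 Techniques

The proof in [2] first uses a $k$-center approximation to split the instance and round it to a polynomial grid. It then imposes a randomly shifted quadtree and bends every client's path through *portals* on the cell boundaries. Finally it guesses rounded distances at the portals. The guesses of a cell and its four children must be consistent, and their rounding errors must be controlled across levels.

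We instead form unions of sets stored for smaller rectangles, and keep the best union for each rounded description of the boundary. To analyze this, we charge a small *toll* for crossing the boundary of each rectangle in a suitable hierarchy. The tolls raise the optimum by a factor of at most $1+\varepsilon$ (Lemma 4). We then abolish them one at a time, from the bottom up. Abolishing the toll of a rectangle pays for replacing the medians inside it by a stored set (Lemma 6). When no tolls remain, the whole solution is a stored set. Neither the hierarchy nor the tolls appear in the algorithm.

Several ingredients are borrowed, although all are proved below.

- Describing a boundary by two sequences of slowly varying portal labels, one for each side, is the idea of [2]. Counting Lipschitz functions in this way goes back to Kolmogorov and Tikhomirov [10].
- Running a dynamic program over all rectangles, so that only the analysis chooses the cuts, comes from Arora [1] and Mitchell [11]. Cuts in the middle third are from [1].
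- Pruned lists of partial solutions are familiar from knapsack schemes [8].
- Sharathkumar and Agarwal [12] use a distance with an additive term proportional to a quadtree cell size, for geometric matching.
- Restricting medians to grids around the input points is standard; see for example [7].

The step we have not seen elsewhere is the exchange argument that removes the tolls.

## 2 Box dissection and the charging argument

Fix a set $P$ of $N$ points in the plane. A *box* is a nonempty set $Q$ obtained by intersecting $P$ with a closed axis-parallel rectangle. The smallest such rectangle is its *bounding rectangle*, so there are at most $N^4$ boxes. Write $\partial Q$ for the boundary of the bounding rectangle and $s(Q)$ for its perimeter. We regard $\partial Q$ as a closed curve of length $s(Q)$, which runs forth and back if the rectangle is a segment.

A box $Q$ *separates* two points of $P$ if it contains exactly one of them. In that case the segment joining them meets $\partial Q$.

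A *split* of $Q$ is a partition of $Q$ into two boxes by a horizontal or vertical line that avoids $Q$. A box has at most $2N$ splits. A *dissection* is a binary tree of boxes whose root is $P$, whose leaves are single points, and in which the children of each internal node form a split of it.

### 2.1 The charging argument

Let $\lambda=\log_{6/5}(12n)$, and note that $\lambda\ge13$.

**Lemma 3 (Charging Lemma)** *Consider $n$ segments with endpoints in $P$ and total length $W$. Given a dissection, charge each segment $s(Q)$ for every box $Q$ of the dissection that separates its endpoints. For some dissection, the total charge is at most $130\lambda W$.*

**Proof:** We build the dissection from the root down. Let $Q$ be a box with at least two points, and let $W_Q$ be the total length of the segments with both endpoints in $Q$. A longest side of the bounding rectangle has length at least $s(Q)/4$. Draw a line perpendicular to this side through a uniformly random point of its middle third. The line cuts a segment of length $\ell$ with probability at most $12\ell/s(Q)$, and almost surely avoids $Q$. So for some such split, the number $n_Q$ of segments that have both endpoints in $Q$ and are cut satisfies
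$$n_Q\,s(Q)\le 12\,W_Q. \tag{1}$$
Use this split. Each child loses at least a third of the chosen side, so its perimeter is at most $\frac56 s(Q)$.

A segment of length zero is never charged. Every other segment is cut at exactly one node $Q$. The boxes separating its endpoints lie on two downward paths that start at the children of $Q$, so its charge is at most $2s(Q)\sum_{i\ge1}(5/6)^i=10\,s(Q)$. It remains to show that $\sum_Q n_Q\,s(Q)\le13\lambda W$.

- Boxes with $s(Q)>12W$ contribute nothing, since (1) gives $n_Q<1$.
- Boxes with $s(Q)\le W/n$ contribute at most $W$, since $\sum_Q n_Q\le n$.
- At most $\lambda+1$ of the remaining boxes lie on any downward path. Each segment is therefore counted in $W_Q$ for at most $\lambda+1$ of them. By (1), they contribute at most $12(\lambda+1)W$.

The sum is at most $(12\lambda+13)W\le13\lambda W$. ∎

## 3 Structure theorem and algorithms

### 3.1 The k-median problem

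We first treat the case in which the medians must come from a given finite nonempty set $C$ of *sites*. Section 3.2.4 removes this restriction. Let $\mathrm{OPT}_C$ be the optimal cost, fix $0<\varepsilon\le1$, and put
$$P=S\cup C,\qquad m=\lceil 260\lambda/\varepsilon\rceil=O(\varepsilon^{-1}\log n).$$

**Definition 1** The *toll* of a box $Q$ is $\tau(Q)=2s(Q)/m$. For a family $\mathcal T$ of boxes and points $x,y\in P$, let
$$d_{\mathcal T}(x,y)=d(x,y)+\sum_{\substack{Q\in\mathcal T\\ Q\text{ separates }x,y}}\tau(Q).$$
Under $\mathcal T$, with medians $F\subseteq C$, a client $x$ *pays* $\min_{y\in F}d_{\mathcal T}(x,y)$. The total payment is $\mathrm{cost}_{\mathcal T}(F)$. In particular, $\mathrm{cost}_\emptyset(F)=\mathrm{cost}(F)$.

**Lemma 4** *For every nonempty $F\subseteq C$ there is a dissection whose family $\mathcal T$ of internal nodes satisfies $\mathrm{cost}_{\mathcal T}(F)\le(1+\varepsilon)\,\mathrm{cost}(F)$.*

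**Proof:** Join each client to its nearest point of $F$, and apply Lemma 3 with $W=\mathrm{cost}(F)$. The tolls on these segments add up to at most $(2/m)\cdot130\lambda W\le\varepsilon W$. ∎

### 3.2 The dynamic program

#### 3.2.1 The tables

The table of a box $Q$ is a list $L(Q)$ of subsets of $Q\cap C$, each of size at most $k$. Its entries are selected using the following functions.

Let $Q$ have at least two points, and put $u=s(Q)/m$. Starting at a corner, place *portals* $p_1,\dots,p_m$ along $\partial Q$ at spacing $u$. A *profile* of $Q$ is a function on the plane of the form
$$g(x)=\min_{1\le i\le m}\bigl(d(x,p_i)+a_iu\bigr),$$
where $a_1,\dots,a_m\in\{0,\dots,m\}$ and $|a_{i+1}-a_i|\le1$ for $i<m$. There are at most $(m+1)3^{m-1}\le4^m$ profiles.

**Lemma 5** *Let $\varphi$ be a 1-Lipschitz function on the plane with $0\le\varphi\le s(Q)$ on $\partial Q$. Then some profile $g$ of $Q$ satisfies $g\ge\varphi$ everywhere, and*
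$$g(x)\le d(x,y)+\varphi(y)+\tau(Q)\qquad\text{whenever $Q$ separates $x,y\in P$.}$$

**Proof:** Take $a_i=\lceil\varphi(p_i)/u\rceil$. Consecutive portals are at most $u$ apart, so these labels define a profile $g$. For every $x$ and $i$ we have $\varphi(x)\le d(x,p_i)+a_iu$, so $g\ge\varphi$.

If $Q$ separates $x$ and $y$, the segment $xy$ meets $\partial Q$, and hence passes within $u/2$ of some portal $p_i$. Therefore
$$g(x)\le d(x,p_i)+\varphi(p_i)+u\le d(x,p_i)+d(p_i,y)+\varphi(y)+u\le d(x,y)+\varphi(y)+2u.$$
Finally, $2u=\tau(Q)$. ∎

#### 3.2.2 Computing the tables

The algorithm treats all boxes, in order of increasing number of points. If $Q$ is a single point, $L(Q)$ consists of all subsets of $Q\cap C$. Otherwise it proceeds as follows.

1. Form the *pool* $U(Q)$ of all unions $A_1\cup A_2$, where $(Q_1,Q_2)$ is a split of $Q$, $A_1\in L(Q_1)$ and $A_2\in L(Q_2)$.
2. Start with $L(Q)=\{\emptyset\}$. For each $j\in\{1,\dots,k\}$ and each ordered pair $(g,h)$ of profiles of $Q$, consider the sets $A\in U(Q)$ with
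$$|A|=j\qquad\text{and}\qquad d(x,A)\le h(x)\ \text{ for all }x\in S\setminus Q. \tag{2}$$
If there are any, add to $L(Q)$ one that minimizes
$$v_g(A)=\sum_{x\in S\cap Q}\min\{d(x,A),\,g(x)\}. \tag{3}$$

The output is a cheapest set in $L(P)$. Informally, $h$ is the service that $A$ must offer to clients outside $Q$, and $g$ is the service that clients inside $Q$ can obtain from outside.

Each list has at most $1+k16^m$ members, so each pool has at most $2N(1+k16^m)^2$. There are at most $N^4$ boxes, and (2) and (3) can be evaluated directly in polynomial time. The total time is $N^{O(1)}2^{O(m)}=N^{O(1)}n^{O(1/\varepsilon)}$.

#### 3.2.3 The exchange argument

**Lemma 6 (Exchange Lemma)** *Let $\mathcal T$ be a family of boxes. Let $Q\in\mathcal T$ have at least two points, and suppose that every member of $\mathcal T'=\mathcal T\setminus\{Q\}$ contains $Q$ or is disjoint from it. Then for every $A\in U(Q)$ and $B\subseteq C\setminus Q$ there is $A'\in L(Q)$ with $|A'|=|A|$ and*
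$$\mathrm{cost}_{\mathcal T'}(A'\cup B)\le\mathrm{cost}_{\mathcal T}(A\cup B).$$

**Proof:** If $A=\emptyset$, take $A'=\emptyset$. So assume $A\neq\emptyset$.

No member of $\mathcal T'$ separates two points of $Q$. Hence, for $z\in P\setminus Q$, the total toll of $\mathcal T'$ between $z$ and a point of $Q$ is a number $t(z)$ that does not depend on that point. For $x\in\mathbb R^2$ put
$$b(x)=\min_{y\in B}\bigl(d(x,y)+t(y)\bigr).$$

We apply Lemma 5 twice. The function $d(\cdot,A)$ is 1-Lipschitz, is at most $s(Q)$ on $\partial Q$, and vanishes on $A$. It yields a profile $h$ with
$$d(x,A)\le h(x)\le d(x,A)+\tau(Q)\qquad\text{for }x\in S\setminus Q. \tag{4}$$
The function $\min\{b,s(Q)\}$ is 1-Lipschitz and is at most $t(y)$ at each $y\in B$. It yields a profile $g$ with
$$\min\{b(x),s(Q)\}\le g(x)\le b(x)+\tau(Q)\qquad\text{for }x\in S\cap Q. \tag{5}$$

By (4), the set $A$ satisfies (2) with $j=|A|$. So $L(Q)$ contains a set $A'$ that satisfies (2) for the same $j$ and $h$ and has $v_g(A')\le v_g(A)$. We compare the old payments, for $A\cup B$ under $\mathcal T$, with the new payments, for $A'\cup B$ under $\mathcal T'$.

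*Clients outside $Q$.* For such a client $x$, the price of reaching $B$ is unchanged. By (2) and (4), the new price of reaching $A'$ is
$$d(x,A')+t(x)\le d(x,A)+\tau(Q)+t(x).$$
The right side is the old price of reaching $A$. So $x$ pays no more than before.

*Clients inside $Q$.* Such a client $x$ used to pay $\min\{d(x,A),\,b(x)+\tau(Q)\}$. By (5), this is at least $\min\{d(x,A),g(x)\}$. It now pays $\min\{d(x,A'),b(x)\}$. Since $A'$ is a nonempty subset of $Q$, we have $d(x,A')\le s(Q)$, so by (5) the new payment is at most $\min\{d(x,A'),g(x)\}$. Summing over the clients in $Q$ gives
$$\text{new total}\le v_g(A')\le v_g(A)\le\text{old total}.\qquad∎$$

**Lemma 7** *The list $L(P)$ contains a set of cost at most $(1+\varepsilon)\mathrm{OPT}_C$.*

**Proof:** Start with an optimal $F\subseteq C$, and with the dissection and the family $\mathcal T$ given by Lemma 4. Every leaf $Q$ satisfies $F\cap Q\in L(Q)$. Visit the internal nodes, children before parents. At a node $Q$, apply Lemma 6 with $A=F\cap Q$ and $B=F\setminus Q$. Then replace $F$ by $A'\cup B$ and delete $Q$ from $\mathcal T$. This makes $F\cap Q\in L(Q)$. That remains true until the parent of $Q$ is visited, because the nodes visited in between are disjoint from $Q$.

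The hypotheses of Lemma 6 hold at each visit. The other members of $\mathcal T$ are ancestors of $Q$ or are disjoint from it. Also, both children $Q_i$ of $Q$ satisfy $F\cap Q_i\in L(Q_i)$, so $F\cap Q\in U(Q)$.

The quantity $\mathrm{cost}_{\mathcal T}(F)$ starts at no more than $(1+\varepsilon)\mathrm{OPT}_C$ and never increases. At the end, $\mathcal T=\emptyset$ and $F\in L(P)$. ∎

#### 3.2.4 Choosing the sites

Let $\mathrm{OPT}$ be the optimal cost when the medians may lie anywhere in the plane.

**Lemma 8** *In time polynomial in $n/\varepsilon$ one can construct a set $C$ of $O(n^4/\varepsilon^2)$ sites with $\mathrm{OPT}_C\le(1+\varepsilon)\mathrm{OPT}$.*

**Proof:** Let $M=\lceil n/\varepsilon\rceil$. For each ordered pair $x,x'\in S$, possibly equal, let $r=\|x-x'\|_\infty$. Put into $C$ the grid points $x+(r/M)(i,j)$ for all integers $i,j\in[-M,M]$.

Let $y$ be a median of an optimal solution that serves a nonempty set $K$ of clients. Pick $x\in K$, and pick $x'\in K$ maximizing $r=\|x-x'\|_\infty$. By the triangle inequality, the clients of $K$ pay at least $r$ in total. They all lie in the square $x+[-r,r]^2$, so moving $y$ to the nearest point of this square increases none of their distances. A further move of at most $r/M$ brings $y$ to a site. The total payment of $K$ grows by at most $nr/M\le\varepsilon r$, and so by a factor of at most $1+\varepsilon$. Do this for every median that serves a client, and drop the others. ∎

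**Proof of Theorem 1:** Let $\varepsilon=1/(3c+3)$, and run the algorithm on the sites of Lemma 8. By Lemma 7, it returns at most $k$ medians of cost at most
$$(1+\varepsilon)^2\,\mathrm{OPT}\le(1+3\varepsilon)\,\mathrm{OPT}\le(1+1/c)\,\mathrm{OPT}.$$
The time is $(n/\varepsilon)^{O(1)}n^{O(1/\varepsilon)}=n^{O(c+1)}$. If the medians must be chosen from $S$, take $C=S$ instead. ∎

### 3.3 Facility location

**Proof of Theorem 2:** Take $C=S$, $k=n$ and $\varepsilon=1/(c+1)$. Add the opening cost $\sum_{y\in A}f_y$ to each of $v_g(A)$, $\mathrm{cost}(A)$ and $\mathrm{cost}_{\mathcal T}(A)$.

Lemma 4 still holds, because the tolls are at most $\varepsilon$ times the service cost and opening costs are nonnegative. In the proof of Lemma 6, include the opening costs of $A$ and $A'$ in the old and new totals for the clients inside $Q$. The final chain of inequalities then holds with the new $v_g$, and the opening cost of $B$ does not change. Lemma 7 and the time bound follow as before. ∎

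## 4 Further work

We have made no attempt to reduce the constant in the exponent, and the schemes of [3, 4, 9] are much faster for fixed accuracy. The choice $m=\Theta(\varepsilon^{-1}\log n)$ is needed only for Lemma 4; the Exchange Lemma holds for every $m$. It would be interesting to know whether the same exchange argument can shorten the proofs of those near-linear schemes, in which the number of portals does not depend on $n$.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean TSP and other geometric problems. *Proc. 37th FOCS*, 1996.

[2] S. Arora, P. Raghavan and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. *Proc. 30th STOC*, 106–113, 1998.

[3] V. Cohen-Addad, A. E. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM* 68(6), Article 44, 2021.

[4] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. *Proc. SoCG*, 2026. arXiv:2603.09846.

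[5] V. Cohen-Addad, P. N. Klein and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *Proc. 57th FOCS*, 2016. arXiv:1603.09535.

[6] Z. Friggstad, M. Rezapour and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *Proc. 57th FOCS*, 2016. arXiv:1603.08976.

[7] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *Proc. 36th STOC*, 2004.

[8] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22(4), 1975.

[9] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean $k$-median problem. *SIAM J. Comput.* 37(3), 2007.

[10] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 1959.

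[11] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: a simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. *SIAM J. Comput.* 28(4), 1999.

[12] R. Sharathkumar and P. K. Agarwal. A near-linear time $\varepsilon$-approximation algorithm for geometric bipartite matching. *Proc. 44th STOC*, 2012.
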